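# On the table size of one-pass algorithms for the rectangular knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
Bökler, Chimani and Wagner (Math Methods Oper Res, 2022) gave a pseudopolynomial algorithm and a fully polynomial-time approximation scheme for the Rectangular Knapsack Problem (RKP). Both read each rectangle once and carry a table from one iteration to the next. We determine, up to polylogarithmic factors and without complexity assumptions, the worst-case table size needed to find the objective value in one pass over the input. For every cardinality bound $\kappa\ge2$ and all sufficiently small $\varepsilon$, we show that (a) a $(1-\varepsilon)$-approximation needs $\Omega(\min\{\kappa^{3/8}\varepsilon^{-1/2},\varepsilon^{-4/5}\})$ bits, even with randomization and unlimited time, and (b) a randomized polynomial-time scheme attains this bound up to a factor polylogarithmic in $1/\varepsilon$, the number of rectangles and their sizes. For exact computation with heights at most $\beta$, the answer is $\kappa\beta$ up to a logarithmic factor.

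**Keywords** Quadratic optimization · Knapsack problems · Dynamic programming · Lower bounds · Streaming

## 1 Introduction

We study the following problem of Schulze et al. (2020).

**Definition 1** Given a multiset $P$ of $n$ rectangles $p=(a_p,b_p)\in\{0,\dots,W\}^2$ and $\kappa\in\mathbb N$, the *Rectangular Knapsack Problem* (RKP) asks for
$$\operatorname{opt}(P):=\max_{S\subseteq P,\ |S|\le\kappa} f(S),\qquad f(S):=\Big(\sum_{p\in S}a_p\Big)\Big(\sum_{p\in S}b_p\Big).$$
We call $a_p$ the width and $b_p$ the height of $p$. ◁

RKP is a scalarization of the Cardinality-constrained Bi-objective Knapsack Problem (CBKP), in which the two sums are separate objectives. Schulze et al. (2020) found a 4.5-approximation for it. Bökler et al. (2022) proved **NP**-hardness and designed two dynamic programs in the style of Nemhauser and Ullmann (1969). If all heights are at most $\beta$, their exact algorithm keeps $\mathcal O(\kappa^2\beta)$ tuples, and their fully polynomial-time approximation scheme (FPTAS) keeps $\mathcal O(\varepsilon^{-1}\kappa n\log(\kappa\beta))$ tuples. These table sizes determine their running time bounds. We ask how far any pruning rule, rounding or encoding could shrink such a table.

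**Definition 2** A *one-pass algorithm* knows the parameters $n,\kappa,W,\beta,\varepsilon$ and reads one rectangle per iteration, in input order. Between iterations it retains only a string of $s$ bits, its *table*. Computation within an iteration is unrestricted and may be randomized. The algorithm is an *$\varepsilon$-approximation* if, on every input, it reports a number in $[(1-\varepsilon)\operatorname{opt},\operatorname{opt}]$ with probability at least $2/3$. It is *exact* if this holds with $\varepsilon=0$. ◁

Both algorithms of Bökler et al. (2022), in their basic form that returns the objective value, fit this definition. Rounding all sides geometrically and counting equal rectangles gives a table of about $\varepsilon^{-2}$ entries. We know of no earlier lower bound for RKP in this model. Alekhnovich et al. (2011) proved unconditional bounds for the ordinary knapsack problem in a different model of dynamic programming. Unconditional bounds have gained interest since Alman and Vassilevska Williams (2026) refuted the min-plus convolution hypothesis, on which the usual conditional bounds for knapsack problems rest.

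The closest results concern summaries of planar point sets. The extreme points in all directions are approximated by $\mathcal O(\varepsilon^{-1/2})$ points (Dudley 1974; Agarwal et al. 2004), and the $\kappa$ most extreme ones by $\mathcal O(\kappa\varepsilon^{-1/2})$ points (Agarwal et al. 2008). To estimate the *hinge sums* $\sum_p\max\{h(p),0\}$ of normalized affine functions $h$ with additive error $\varepsilon n$, about $\varepsilon^{-4/5}$ bits are sufficient (Andoni et al. 2020) and necessary (Li et al. 2023). That exponent comes from the approximation of zonoids (Bourgain et al. 1989; Matoušek 1996).

These results do not settle our question. Our error must be relative to the few rectangles in a solution, rather than to all $n$ of them. Moreover, an optimal RKP solution need not maximize any weighted sum of total width and total height.

**Our contribution.** Let
$$\Psi(\kappa,\varepsilon):=\min\{\kappa^{3/8}\varepsilon^{-1/2},\ \varepsilon^{-4/5}\}.$$
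In Sect. 3 we prove that, for all $\kappa\ge2$ and sufficiently small $\varepsilon$, every one-pass $\varepsilon$-approximation needs $\Omega(\Psi(\kappa,\varepsilon))$ bits. The hard instances have $n$ and $W$ polynomial in $\kappa/\varepsilon$. In Sect. 4 we show that the table of the exact algorithm can be reduced by a factor of $\kappa$ and, up to logarithms, no further. Both lower bounds carry over to CBKP.

After preparing a halving step in Sect. 5, we give in Sect. 6 a randomized polynomial-time one-pass $\varepsilon$-approximation with a table of $\Psi(\kappa,\varepsilon)\cdot\operatorname{polylog}(nW/\varepsilon)$ bits. Hence the exponents $3/8$, $1/2$ and $4/5$ are all optimal.

## 2 Preliminaries

We assume $2\le\kappa\le n$, since for $\kappa=1$ it suffices to store the largest area. We also assume $W\ge2$ and $\varepsilon\le1/2$, and write $x_+:=\max\{x,0\}$. In proofs, rectangles may have non-negative real sides, and unions are unions of multisets. We write $\alpha P$ for $P$ with all sides multiplied by $\alpha$. The optimum is monotone in all sides, and scaling one axis scales it by the same factor.

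Inputs can be padded with rectangles $(0,0)$. Taking the median of independent runs reduces the failure probability to any positive constant, and increases the table size by a constant factor.

For $\mu>0$, let $L(p):=\mu a_p+b_p$ and $D(p):=\mu a_p-b_p$, extended additively to multisets. Then $4\mu f(S)=L(S)^2-D(S)^2$ and $|D(S)|\le L(S)$. As $\sqrt{1-x}\ge1-x$ on $[0,1]$, we obtain:

**Observation 3** *If $S^*$ maximizes $L$ among the feasible solutions and $L^*:=L(S^*)>0$, then*
$$L^*-D(S^*)^2/L^*\ \le\ 2\sqrt{\mu\operatorname{opt}}\ \le\ L^*.$$

Both lower bounds end with the following standard fact.

**Lemma 4** *Let $z$ consist of $N$ independent uniform bits. Suppose a guess for $z$ is computed from an $s$-bit string and independent randomness, and is wrong in at most $N/4$ positions in expectation. Then $s\ge N/6$.*

*Proof* Let $e_i$ be the error probability in position $i$, and $H$ the binary entropy. The mutual information of $z$ and the guess is at most $s$. By Fano's inequality and concavity, it is at least $\sum_i(1-H(e_i))\ge N(1-H(1/4))$. □

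## 3 Lower bound for approximation

We store $g^2$ bits in a block of $\mathcal O(g^2)$ points so that hinge sums of relative accuracy about $g^{-5/2}$ reveal most of them. We then place $m$ blocks along a parabola, which costs a factor $m^{-2}$ in accuracy. The cardinality bound restricts us to $g^2=\mathcal O(\kappa)$.

The multisets $O^{+1}:=\{0,2,2,2\}$ and $O^{-1}:=\{1,1,1,3\}$ agree in cardinality, sum and sum of squares. Let
$$B(t):=\tfrac12\sum_{o\in O^{+1}}(o-t)_+-\tfrac12\sum_{o\in O^{-1}}(o-t)_+ .$$
This function vanishes outside $(0,3)$ and linearly interpolates the values $0,\frac12,-\frac12,0$ at $0,1,2,3$. Thus $\int B=0$ and $\int B^2=1/4$.

For an integer $g\ge1$, a *site* is a point $c=(x_c,y_c)\in\{0,3,\dots,3g-3\}^2$. On $[-1,1]\times[-3g,6g]$ with the uniform probability measure, define
$$\psi_c(\lambda,t):=B(t-y_c-\lambda x_c).$$

**Lemma 5** *The functions $\psi_c$ are pairwise orthogonal and have squared norm $1/(36g)$. At every point, $\sum_c\psi_c^2\le g/4$.*

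*Proof* For each $\lambda$, the support of $\psi_c(\lambda,\cdot)$ lies in $[-3g,6g]$, which gives the norm. At any point, at most one site per value of $x_c$ has $\psi_c\ne0$, which gives the last claim.

The function $A(u):=\int B(t)B(t+u)\,dt$ is even, vanishes for $|u|\ge3$, and has integral $0$. Hence $\int_0^uA=0$ for all $u\in3\mathbb Z$. If two distinct sites differ by $(x,y)$, their inner product is proportional to $\int_{-1}^1A(y+\lambda x)\,d\lambda$. For $x=0$ this is $2A(y)=0$. Otherwise it is $x^{-1}\int_{y-x}^{y+x}A=0$. □

**Lemma 6** *Let $Z:=\sum_cz_c\psi_c$ with independent uniform signs $z_c$. Let $\hat Z$ be a random function such that $|\hat Z-Z|\le\sqrt g/20$ holds at an independent uniform point with probability at least $1-10^{-7}$. Then $\hat Z$ determines a guess for $z$ with at most $g^2/4$ errors in expectation.*

*Proof* Clip $\hat Z$ to $[-50\sqrt g,50\sqrt g]$. Where $|Z|\le50\sqrt g$, the squared error is at most $10^4g$, and it exceeds $g/400$ with probability at most $10^{-7}$. Elsewhere it is at most $4Z^2\le4Z^4/(2500g)$. Lemma 5 gives $\mathbb E Z^4\le3(g/4)^2\le g^2$, so
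$$\mathbb E\|\hat Z-Z\|^2\le(0.0025+0.001+0.0016)\,g<g/144 .$$
Put $\hat z_c:=36g\langle\hat Z,\psi_c\rangle$. Bessel's inequality yields $\mathbb E\sum_c(\hat z_c-z_c)^2\le g^2/4$. We guess the sign of $\hat z_c$. Each wrong guess contributes at least $1$ to this sum. □

**Theorem 7** *There is an $\varepsilon_0>0$ such that, for all $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$, every one-pass $\varepsilon$-approximation for* RKP *needs $\Omega(\Psi(\kappa,\varepsilon))$ bits. This holds already for some $n\in\mathcal O(\kappa\varepsilon^{-1/2})$ and $W\in\mathcal O(\kappa\varepsilon^{-2})$.*

*Proof* We may assume a failure probability of at most $10^{-8}$. First let $\kappa\ge5$, and set
$$g:=\min\Big\{\Big\lfloor\tfrac{\sqrt{\kappa-1}}2\Big\rfloor,\big\lfloor(\varepsilon_0/\varepsilon)^{2/5}\big\rfloor\Big\},\quad m:=\big\lfloor(\varepsilon_0/\varepsilon)^{1/2}g^{-5/4}\big\rfloor,\quad r:=\Big\lfloor\frac{\kappa-1}{4g^2}\Big\rfloor.$$
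These are positive integers with
$$4rg^2<\kappa\le8rg^2,\qquad \varepsilon g^{5/2}m^2\le\varepsilon_0,\qquad mg^2\in\Omega(\Psi(\kappa,\varepsilon)).$$

*The prefix.* For $i=1,\dots,m$, let $\mu_i:=6i$ and
$$p_i(x,y):=\big(2g\mu_i+x,\ \ 54gm^2-g\mu_i^2-\mu_ix+y\big).$$
Draw independent uniform signs $z_{i,c}$. Block $i$ contains $r$ copies of $p_i(x_c,y_c+o)$ for each site $c$ and each $o\in O^{z_{i,c}}$. All arguments lie in $[0,3g]$, so all sides are non-negative integers. The algorithm reads these $m$ blocks first. We will recover most signs from its table by trying different continuations.

*The continuations.* Fix $i$ and $(\lambda,t)\in[-1,1]\times[-3g,6g]$, and define $L$ and $D$ with $\mu:=\mu_i+\lambda\le7m$. For any $j$, writing $e:=\mu-\mu_j$, we have
$$L(p_j(x,y))=54gm^2+g\mu^2-ge^2+ex+y .$$
With $L_0:=54gm^2+g\mu^2-g\lambda^2$, this equals $L_0+\lambda x+y$ in block $i$. In all other blocks $|e|\ge5$, and it is at most $L_0-6g$.

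Append $\kappa$ *fillers* $p_i(0,t)$, each of which has $L=L_0+t$. All rectangles so far satisfy $|D|\le L\le M:=109gm^2$. Let $S^\circ$ consist of the rectangles with $L>L_0+t$, completed by fillers to cardinality $\kappa-1$. This is possible because the former all lie in block $i$.

Finally, append one *anchor* with
$$L=C\kappa M\quad\text{and}\quad D=-\mathbb E_zD(S^\circ),$$
where $C\ge2$ is a constant. The appended rectangles do not depend on $z$, and their sides are at least $1$.

The set $S^*$ formed by $S^\circ$ and the anchor maximizes $L$. Its value is
$$L^*=C\kappa M+(\kappa-1)(L_0+t)+r\sum_c\sum_{o\in O^{z_{i,c}}}(\lambda x_c+y_c+o-t)_+=\mathbb E_zL^*+rZ_i(\lambda,t),$$
where $Z_i:=\sum_cz_{i,c}\psi_c$.

*The quadratic term.* The anchor ensures $\mathbb E_zD(S^*)=0$. Replacing a filler by $p_i(x,y)$ changes $D$ by $2\mu x-(\lambda x+y-t)$, which is $\mathcal O(gm)$ in absolute value. As $O^{+1}$ and $O^{-1}$ agree in cardinality and sum, the contribution of site $c$ can depend on its sign only if $t-y_c-\lambda x_c\in[0,3)$. There are at most $g$ such sites. By independence, $\mathbb E_zD(S^*)^2\in\mathcal O(g\cdot(rgm)^2)$.

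Since $L^*\ge C\kappa M$ and $rg^2\le\kappa$, the expectation of $D(S^*)^2/L^*$ is $\mathcal O(r/C)$. By Markov's inequality, we can fix $C$ such that $D(S^*)^2/L^*\le r/40$ with probability at least $1-10^{-8}$.

*Decoding.* To obtain an integral input, multiply all sides by $\lceil1/\varepsilon\rceil$ and round the appended ones up. Rounding changes each side by a factor of at most $1+\varepsilon$. As $gm^2\le\varepsilon_0/\varepsilon$, the claimed bounds on $n$ and $W$ hold.

Let $V$ be the output of the algorithm, scaled back. If the algorithm succeeds, then
$$\big|2\sqrt{\mu V}-2\sqrt{\mu\operatorname{opt}}\big|\le\varepsilon L^*\le\varepsilon(C+1)\kappa M\le872(C+1)\varepsilon_0\,r\sqrt g .$$
We fix $\varepsilon_0$ such that this is at most $r\sqrt g/40$. By Observation 3,
$$\hat Z_i(\lambda,t):=\big(2\sqrt{\mu V}-\mathbb E_zL^*\big)/r$$
then satisfies the hypothesis of Lemma 6. All functions $\hat Z_i$ are determined by the table after the prefix and by independent randomness. Lemma 4 gives $s\ge mg^2/6$.

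For $2\le\kappa\le4$, take $g=r=1$, define $m$ as before, and use only $(\lambda,t)=(0,2)$. At most one rectangle of the prefix now has $L>L_0+t$, so $S^\circ$ is still defined. The same estimates give $Z_i(0,2)=-z_{i,c}/2$ within $1/20$, which reveals the only sign of block $i$. Thus $s\ge m/6\in\Omega(\varepsilon^{-1/2})$. □

## 4 Exact algorithms

A simpler use of anchors settles the exact case.

**Theorem 8** *Let $\kappa\ge2$ and $\beta\ge4$. On instances with heights at most $\beta$, every exact one-pass algorithm for* RKP *needs $\Omega(\kappa\beta)$ bits, already for some $n\in\mathcal O(\kappa\beta)$ and $W\in\mathcal O(\kappa^4\beta^2)$. A table of $\mathcal O(\kappa\beta\log W)$ bits always suffices.*

*Proof* For the upper bound, keep the $\kappa$ widest rectangles of each height.

For the lower bound, let $\gamma:=\lfloor\beta/4\rfloor$, $h:=\lfloor\kappa/2\rfloor$ and $K:=\kappa^4$. For all integers $\gamma\le b\le2\gamma$ and $1\le j\le h$, draw a bit $z_{b,j}\in\{0,1\}$. The prefix contains a corresponding rectangle of height $b$ and width
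$$K(4\gamma^2-b^2)+2(h-j)+z_{b,j}.$$

Fix $b$ and $j$, and let $\mu:=2Kb$. We use Observation 3 with the axes exchanged, so $L(p)=a_p+\mu b_p$ and $D(p)=a_p-\mu b_p$. The rectangle with index $(b',j')$ has
$$L=K\big(4\gamma^2+b^2-(b-b')^2\big)+2(h-j')+z_{b',j'}\le9K\gamma^2 .$$
Hence the $j$ largest values belong to $(b,1),\dots,(b,j)$.

Let $D_0:=K(4\gamma^2-3b^2)\le K\gamma^2$. Append $\kappa-j$ anchors of height $4\gamma$ and width $4\gamma\mu-\lceil jD_0/(\kappa-j)\rceil\ge7K\gamma^2$. Each has $L\ge15K\gamma^2$, so the anchors and the above $j$ rectangles form a maximizer $S^*$ of $L$.

The choice of the anchors gives $|D(S^*)|\le\kappa^2$, and thus $D(S^*)^2/L^*\le1/15$. So the optimum determines the integer $L^*$, and with it $z_{b,1}+\dots+z_{b,j}$. Two continuations therefore reveal any given bit. After reducing the failure probability to $1/8$, Lemma 4 applies. □

The non-dominated set of CBKP determines the RKP optimum. A set of attained value vectors that approximates it within $1-\varepsilon/2$ contains a vector whose product is at least $(1-\varepsilon)\operatorname{opt}$. Hence:

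**Corollary 9** *The lower bounds of Theorems 7 and 8 also hold for one-pass algorithms that compute, respectively, a $(1-\varepsilon/2)$-approximate or the exact non-dominated set of* CBKP.

## 5 Halving via discrepancy

To match Theorem 7, we will pair nearby rectangles, drop one from each pair and double the other. Such halving steps are classical, and Matoušek (1996) applied them to zonoids. We need one choice that works in many coordinate systems at once. Our tool is the self-balancing walk of Alweiss et al. (2021), for which we include a short proof.

**Lemma 10** (Alweiss et al. 2021) *Let $u_1,\dots,u_M$ and $y_1,\dots,y_T$ be vectors of Euclidean norm at most $1$. Let $0<\pi<1$ and $c:=2\ln(2(M+T)/\pi)$. A randomized polynomial-time algorithm finds, with probability at least $1-\pi$, signs $x_i$ such that $|\langle\sum_ix_iu_i,y_j\rangle|\le c$ for all $j$.*

*Proof* Let $w_i:=x_1u_1+\dots+x_iu_i$. In step $i$, abort if $|\langle w_{i-1},u_i\rangle|>c$. Otherwise draw $x_i$ with mean $-\langle w_{i-1},u_i\rangle/c$.

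For any $y$, let $y':=y-\langle u_i,y\rangle u_i/c$, so that $\|y'\|^2\le\|y\|^2-\langle u_i,y\rangle^2/c$. By Hoeffding's lemma, the conditional expectation of $\exp\langle w_i,y\rangle$ is at most $\exp(\langle w_{i-1},y'\rangle+\langle u_i,y\rangle^2/2)$. Counting aborted runs as zero, induction gives $\mathbb E\exp\langle w_i,y\rangle\le\exp(c\|y\|^2/2)$. So each of the $M+T$ relevant inner products exceeds $c$ in absolute value with probability at most $2e^{-c/2}$. □

We call an affine function on the plane *gentle* if both its partial derivatives lie in $[-1,1]$.

**Lemma 11** *Let $\nu\ge2$. Consider at most $\nu$ pairs of points and a family of groups of pairs, with each pair in at most $\log_2\nu$ groups. Suppose each group $G$ has affine coordinates in which its points lie in $[0,1]^2$ and paired points have $\ell_\infty$-distance at most $\sigma_G$, where $\sigma_G\ge1/\nu$.*

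*In randomized polynomial time, and with probability at least $1-\nu^{-3}$, we can select one point per pair such that for every group $G$ and every $h$ that is gentle in its coordinates,*
$$\Big|\sum_{p\text{ in }G}h(p)_+-2\sum_{p\text{ in }G\text{ selected}}h(p)_+\Big|\in\mathcal O\big(\sqrt{\sigma_G}\log^2\nu\big).$$

*Proof* We may assume $|h(0)|\le2$. Otherwise $h$ has constant sign on the square, and moving $h(0)$ to $\pm2$ does not change the left-hand side.

For $0\le r\le\bar r:=\lceil2\log_2\nu\rceil$, let $I_r$ denote piecewise bilinear interpolation on the grid of mesh $2^{-r}$. Let $\varphi_{r,z}$ be the nodal basis function of grid point $z$. With $I_{-1}:=0$, write
$$I_rh_+-I_{r-1}h_+=\sum_zc_{r,z}\varphi_{r,z}.$$
We have $|c_{r,z}|\in\mathcal O(2^{-r})$, since $h_+$ is bounded and Lipschitz. For $r\ge1$, the coefficient vanishes unless $z$ lies in a closed cell of the previous grid on which $h$ changes sign. Only $\mathcal O(2^r)$ grid points do. Hence $y_h:=(2^{r/2}c_{r,z})_{r,z}$ has squared norm $\mathcal O(\log\nu)$.

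Let $\Phi(p):=(2^{-r/2}\varphi_{r,z}(p))_{r,z}$. Then $\langle y_h,\Phi(p)\rangle=I_{\bar r}h_+(p)$, which is within $\mathcal O(\nu^{-2})$ of $h(p)_+$. At any point, at most four basis functions per level are non-zero. So points $p,q$ at distance at most $\sigma$ satisfy
$$\|\Phi(p)-\Phi(q)\|^2\in\mathcal O\Big(\sum_r2^{-r}\min\{1,2^r\sigma\}^2\Big)\subseteq\mathcal O(\sigma).$$

To each pair $(p,q)$ assign a vector with one block per group. Block $G$ is $(\Phi(p)-\Phi(q))/\sqrt{\sigma_G}$, evaluated in the coordinates of $G$, if the pair belongs to $G$, and zero otherwise. This vector has squared norm $\mathcal O(\log\nu)$. As test vectors take $y_h$, placed in block $G$, for all non-empty $G$ and all $h$ as above whose coefficients are multiples of $\nu^{-2}$. There are $\nu^{\mathcal O(1)}$ of them.

Apply Lemma 10 after normalizing both families, and select $p$ or $q$ according to the sign of the pair. Interpolating $h_+$ and rounding the coefficients of $h$ add a total error of $\mathcal O(\nu\cdot\nu^{-2})\subseteq\mathcal O(\sqrt{\sigma_G})$. □

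**Lemma 12** *Consider two planar multisets of equal cardinality whose sums $\sum_ph(p)_+$ differ by at most $E$ for every gentle $h$. Then every sum of $j$ elements of one multiset is within $\ell_1$-distance $E$ of a convex combination of sums of $j$ elements of the other.*

*Proof* For linear $h$, the largest sum of $j$ values $h(p)$ equals $\min_t\big(jt+\sum_p(h(p)-t)_+\big)$. So the support functions of the two convex hulls of $j$-element sums differ by at most $E$ on $[-1,1]^2$. The claim follows by separation. □

## 6 Approximation scheme

We first compress rectangles in $[1,2]^2$. Define the linear functions $v(a,b):=a-b$ and $\ell_\lambda(a,b):=\lambda a+(1-\lambda)b$. Write $v_p:=v(p)$, and associate with $p$ the line
$$s_p(y):=b_p+yv_p-v_p^2/2 .$$
Distinct points have distinct lines.

Suppose a solution has total width $X$ and total height $Y$, not both zero, and let $\lambda:=Y/(X+Y)$. Adding a vector $\Delta=(\Delta_a,\Delta_b)$ to $(X,Y)$ changes the objective by
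$$(X+Y)\,\ell_\lambda(\Delta)+\Delta_a\Delta_b\ \ge\ (X+Y)\,\ell_\lambda(\Delta)-v(\Delta)^2/4. \tag{1}$$

**Lemma 13** *Let $p,q\in[1,2]^2$ be distinct. Suppose an optimal solution contains a copy of $p$ and omits a copy of $q$. Then $s_q(y_p)<s_p(y_p)$ for $y_p:=\lambda+v_p$.*

*Proof* Let $\Delta:=q-p$. Optimality, (1) and $X+Y\ge2$ give $\ell_\lambda(\Delta)\le v(\Delta)^2/8$. Expanding shows
$$s_q(y_p)-s_p(y_p)=\ell_\lambda(\Delta)-v(\Delta)^2/2.$$
This is negative if $v(\Delta)\ne0$. If $v(\Delta)=0$, then $\ell_\lambda(\Delta)=\Delta_b\ne0$, so it is negative as well. □

**Lemma 14** *Let $G$ be a set of at least $2k\ge2$ points and $\zeta\in\mathbb Q$. In polynomial time we can find $y^*,v^*$ with $y^*+v^*=\zeta$, and $F\subseteq G$ with $|F|\le4k$, such that*

1. *$s_q(y^*)\ge s_p(y^*)$ for all $q\in F$ and $p\in G\setminus F$, and*
2. *$F$ contains $k$ points with $v_q\le v^*$ and $k$ points with $v_q\ge v^*$.*

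*Proof* Cut the real line at all crossings of the lines $s_p$ and at all values $\zeta-v_p$. As $y$ ranges over one of the open intervals, the set of the $2k$ highest lines is fixed. So is the answer to whether at least $k$ of them satisfy $v_q\le\zeta-y$. The answer is yes on the leftmost interval and no on the rightmost.

Let $y^*$ separate two adjacent intervals with different answers, and let $F$ be the union of their two sets. Both properties follow by continuity. □

The compression applies this split recursively. Measuring position and slope together is reminiscent of Dudley (1974).

**Algorithm 1** The input is a set $P\subseteq[1,2]^2$ of at most $n$ distinct points, a multiplicity $\rho\ge1$, and $\eta\in(0,1/4]$. Let $P^\rho$ contain $\rho$ copies of each point. Put $\nu:=C_1n/\eta$, $\Lambda:=\log_2^2\nu$ and $w_i:=2^{3-i}$. Let $d$ be minimal with
$$\delta:=w_d^2\le\eta/(C_2\Lambda)^2 .$$
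Here $C_2$ is a large absolute constant, and the constant $C_1\ge1$ is large enough to ensure $2^{d+1}\le\nu$. Set $k_i:=\lceil2^{8(d-i)/5}\rceil$, so that
$$w_i^2\le\delta k_i^{5/4}\quad\text{and}\quad w_i\le\sqrt\delta\,k_i. \tag{2}$$

We build a binary tree. A node $N$ of depth $i$ has a point set $G_N$, a closed interval $J_N$ of length $w_i$, and a number $\lambda_N$. For the root these are $P$, $[-4,4]$ and $0$. Let $k:=\min\{k_i,\kappa+1\}$.

- If $i=d$, all points of $G_N$ *stay* at $N$.
- If $i<d$ and $|G_N|<2k$, we *freeze* all points of $G_N$.
- Otherwise, we apply Lemma 14 with the midpoint of $J_N$ as $\zeta$, freeze $F$, and let $\theta:=\min_{q\in F}s_q(y^*)$. We create two children, with the lower and upper half of $J_N$ as their intervals and $y^*-v^*$ as their number. A point $p\in G_N\setminus F$ is *passed on* if $|v_p-v^*|\le w_i$ and $s_p(y^*)\ge\theta-w_i^2$. It goes to the lower child if $v_p\le v^*$, and to the upper child otherwise. The remaining points of $G_N\setminus F$ stay at $N$.

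The *box* of $N$ is a parallelogram containing $G_N$ on which $v$ ranges over an interval of length $2w_i$ and $\ell_{\lambda_N}$ over an interval of length $6w_i^2$. If $k_i>\kappa$, we delete the points staying at $N$. Otherwise, we divide the box into a regular $\lceil\sqrt{k_i}\rceil\times\lceil\sqrt{k_i}\rceil$ grid. In each cell we pair the points staying at $N$, and freeze the leftover point if there is one.

Every node with $k_i\le\kappa$ defines a group, consisting of all pairs formed in its subtree. Its coordinates map its box to $[0,1]^2$. We apply Lemma 11 with $\sigma_G:=6/\sqrt{k_i}$. The output $Q$ has $2\rho$ copies of each selected point and $\rho$ copies of each frozen point. ◁

**Lemma 15** *The boxes exist and the hypotheses of Lemma 11 hold. Algorithm 1 runs in time polynomial in its input length, $n$ and $1/\eta$. It freezes $\mathcal O(\Psi(\kappa,\eta)\log^4\nu)$ points.*

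*Proof* The root clearly has a box. Points passed on from depth $i$ satisfy $s_p(y^*)\in[\theta-w_i^2,\theta]$ and
$$\ell_{y^*-v^*}(p)=s_p(y^*)+(v_p-v^*)^2/2-(v^*)^2/2 .$$
Within a child, this varies by at most $\frac32w_i^2=6w_{i+1}^2$, and $v$ varies by at most $w_i=2w_{i+1}$. So all boxes exist.

The number given to the children of a node is $\zeta-2v^*$. Between a splitting node of depth $i\ge1$ and its parent, $\zeta$ differs by $w_i/2$. The values $v^*$ differ by at most $2w_i$, because $v^*$ lies between the $v$-values of two points of the node. Thus the numbers of a node and its child differ by at most $4.5w_i$, which is also true for the root. Summing up, $|\lambda_{N'}-\lambda_N|\le9w_i$ for every descendant $N'$ of a node $N$ of depth $i$.

Consider a pair formed at depth $j\ge i$ in the subtree of $N$. Its points differ by at most $2w_j/\sqrt{k_j}$ in $v$, and by at most $(6w_j^2+18w_iw_j)/\sqrt{k_j}$ in $\ell_{\lambda_N}$. In the coordinates of $N$, their distance is therefore at most
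$$\frac{4w_j}{w_i\sqrt{k_j}}\le4\cdot2^{-(j-i)/5}\,2^{-4(d-i)/5}\le\frac6{\sqrt{k_i}} .$$
The other hypotheses of Lemma 11 and the running time follow from $n\le\nu$ and $2^{d+1}\le\nu$.

A node of depth $i$ freezes $\mathcal O(\min\{k_i,\kappa\})$ points. Up to a constant, the total is at most
$$\sum_{t=0}^d2^{d-t}\min\{2^{8t/5},\kappa\}\in\mathcal O\big(2^d\min\{\kappa^{3/8},2^{3d/5}\}\big)=\mathcal O(\Psi(\kappa,\delta)).$$
Finally, $\delta\in\Theta(\eta/\log^4\nu)$. □

Now let $R$ be any finite multiset of rectangles, and let $S$ be optimal for $P^\rho\cup R$ or for $Q\cup R$. A point of $P$ is *chosen* if $S$ contains a copy of it from $P^\rho$ or $Q$, respectively. Assume that some point is chosen, and define $\lambda$ and $y_p$ from $S$ as above.

Let $j_N$ count the copies of points of $G_N$ that $S$ takes from $P^\rho$ or $Q$. A node of depth $i<d$ is *full* if $j_N\ge\rho k_i$, and a node of depth $d$ is full if $j_N\ge1$. Let $\mathcal N$ be the set of full nodes without a full proper ancestor.

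**Lemma 16** *Every chosen point is frozen or lies in $G_N$ for some $N\in\mathcal N$. If $N\in\mathcal N$ has depth $i$, then $|\lambda-\lambda_N|\le3w_i$.*

*Proof* We follow a chosen point $p$ down the tree until it is frozen or reaches a full node. At the current node $N$ of depth $i$, we maintain
$$|\lambda-\lambda_N|\le3w_i\qquad\text{and}\qquad y_p+v_q\in J_N\ \text{ for all }q\in G_N .$$
This holds at the root. Suppose $N$ is not full, so that $i<d$. If $|G_N|<2k$ or $p\in F$, then $p$ is frozen. So let $p\in G_N\setminus F$.

All points of $F$ have $\rho$ copies in both $P^\rho$ and $Q$. If $k$ of them satisfied $s_q(y_p)\ge s_p(y_p)$, Lemma 13 would put all their copies into $S$. Then $N$ would be full or $|S|>\kappa$. Hence
$$\text{fewer than $k$ points $q\in F$ satisfy } s_q(y_p)\ge s_p(y_p). \tag{3}$$

Since $v^*$ lies between two $v$-values of $G_N$, we have $y_p+v^*\in J_N$. It follows that $|y_p-y^*|\le w_i/2$, that $|v_p-v^*|\le w_i$, and that $|v_q-v_p|\le w_i$ for all $q\in G_N$. We now use
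$$s_q(y_p)-s_p(y_p)=s_q(y^*)-s_p(y^*)+(y_p-y^*)(v_q-v_p).$$
If $s_p(y^*)<\theta-w_i^2$, this is positive for all $q\in F$, contradicting (3). So $p$ is passed on.

Suppose $v_p\le v^*$. If $y_p>y^*$, the difference is non-negative for the $k$ points of $F$ with $v_q\ge v^*$, again contradicting (3). Thus $y_p\le y^*$, and $y_p+v_q\le\zeta$ for all $q$ in the lower child. The case $v_p>v^*$ is symmetric. In both cases,
$$|\lambda-(y^*-v^*)|\le|y_p-y^*|+|v_p-v^*|\le3w_{i+1}.$$
So the invariant holds at the child. Both claims follow, as every full node contains a chosen point. □

**Lemma 17** *If the selection of Lemma 11 succeeds, then for all $R$,*
$$\operatorname{opt}(P^\rho\cup R)\le\operatorname{opt}((1+\eta)Q\cup R)\quad\text{and}\quad\operatorname{opt}(Q\cup R)\le\operatorname{opt}((1+\eta)P^\rho\cup R).$$

*Proof* We prove both inequalities at once. Let $S$ be optimal for the left-hand side, and let it contain $j$ rectangles from outside $R$. We may assume $j\ge1$. We replace these by $j$ rectangles from the other of the two multisets $P^\rho$ and $Q$.

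The sets $G_N$ with $N\in\mathcal N$ are disjoint. By Lemma 16, chosen points outside them are frozen, so we can keep their copies.

Let $N\in\mathcal N$ have depth $i$. Since $k_i\le j_N\le\kappa$, nothing in its subtree is deleted. Thus $P^\rho$ and $Q$ contain equally many copies of points of $G_N$.

If $i<d$, apply Lemma 12 in the coordinates of $N$, with $E\in\mathcal O(\rho\Lambda k_i^{-1/4})$ from Lemma 11. It gives a fractional selection of $j_N$ copies from the other multiset. The resulting change $\Delta_N$ in the sum of the selected points satisfies
$$|v(\Delta_N)|\le2Ew_i\quad\text{and}\quad|\ell_{\lambda_N}(\Delta_N)|\le6Ew_i^2 .$$
If $i=d$, any $j_N$ copies satisfy these bounds with $E:=j_N$. In both cases, Lemma 16 gives $|\ell_\lambda(\Delta_N)|\le12Ew_i^2$. Using (2), and $\rho k_i\le j_N$ for $i<d$, we conclude
$$|\ell_\lambda(\Delta_N)|\in\mathcal O(\Lambda\delta\,j_N)\quad\text{and}\quad|v(\Delta_N)|\in\mathcal O(\Lambda\sqrt\delta\,j_N).$$

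Next we round. The fractional selections with total $j_N$ in each $G_N$ form a product of hypersimplices. Its vertices are integral, and adjacent vertices differ by one exchange within a single $G_N$. Intersect this polytope with the hyperplane that fixes the current total of $v$, and take a vertex that maximizes $\ell_\lambda$. It is a vertex of the product or lies on one of its edges. In the latter case we move to an endpoint that does not decrease $\ell_\lambda$. By (2), this changes $v$ by at most $2w_i\le2\sqrt\delta\,j$, where $i$ is the depth of the node concerned.

We now have a feasible solution. If $C_2$ is large enough, the total change $\Delta$ satisfies $\ell_\lambda(\Delta)\ge-\eta j/2$ and $|v(\Delta)|\le\sqrt\eta\,j/2$. Enlarging its $j$ rectangles from outside $R$ by the factor $1+\eta$ adds at least $\eta j$ to $\ell_\lambda$, and changes $v$ by at most $\eta j\le\sqrt\eta\,j/2$. As $X+Y\ge2j$, inequality (1) shows that the objective changes by at least $\eta j^2-\eta j^2/4\ge0$. □

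It remains to organize the compressions. We use a variant of the merge-and-reduce technique (Bentley and Saxe 1980).

**Algorithm 2** Two flags record whether a positive width and a positive height have occurred. If one is still unset at the end, we report $0$. Zero sides are replaced by the largest power of two $\xi$ with $\xi\le\varepsilon/(30\kappa^2W)$. Let $T:=\lceil\log_{4/3}n\rceil$ and $\eta:=\varepsilon/(40T)$, and let $n_0$ be the bound on frozen points from Lemma 15.

A table entry is a rectangle with a multiplicity $\rho$ and an age $t$. Each input rectangle enters with $\rho=1$ and $t=0$. Entries that agree in $\lfloor\log_2a_p\rfloor$, $\lfloor\log_2b_p\rfloor$, $\rho$ and $t$ form a *bucket*.

Whenever a bucket has at least $2n_0$ entries, we empty it as follows. We merge pairs of equal rectangles into entries of multiplicity $2\rho$ until the remaining rectangles are distinct. We apply Algorithm 1 to these, with the axes scaled so that they lie in $[1,2]^2$. All resulting entries, merged ones included, receive age $t+1$.

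At the end, we cap the multiplicities at $\kappa$. We run the FPTAS of Bökler et al. (2022) with accuracy $\varepsilon/10$ on the table, scaled to integers. We scale its value back and report it multiplied by $1-\varepsilon/4$. ◁

**Theorem 18** *Algorithm 2 is a randomized one-pass $\varepsilon$-approximation for* RKP. *Its running time is polynomial in $n$, $\log W$ and $1/\varepsilon$, and its table has $\Psi(\kappa,\varepsilon)\cdot\operatorname{polylog}(nW/\varepsilon)$ bits.*

*Proof* Emptying a bucket of $M\ge2n_0$ entries creates at most $(M+n_0)/2\le3M/4$ entries. So at most $(3/4)^tn$ entries ever have age $t$. Consequently, ages are at most $T$, multiplicities are powers of two up to $2^T$, and there are at most $4n$ compressions. All of them succeed with probability at least $1-4n\nu^{-3}\ge2/3$.

There are $\mathcal O(\log^2W\log^2n)$ buckets. Between iterations, each holds fewer than $2n_0$ rectangles of $\mathcal O(\log W)$ bits. Lemma 15 now gives the table size and the running time.

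If a flag is unset, the optimum is $0$. Otherwise it is at least $1$, since $\kappa\ge2$. Replacing the zeros raises it by at most $3\kappa^2W\xi\le\varepsilon/10$, hence by a factor of at most $1+\varepsilon/10$.

Let $\mathcal T^{\pm}$ be the table with each entry of age $t$ scaled by $(1+\eta)^{\pm t}$, and let $U$ be the unread part of the modified input. By Lemma 17 and scaling, emptying a bucket never decreases $\operatorname{opt}(\mathcal T^+\cup U)$ and never increases $\operatorname{opt}(\mathcal T^-\cup U)$. So the optimum of the final table is within a factor $(1+\eta)^{2T}\le e^{\varepsilon/20}$ of that of the modified input. The ratio of the reported value to the true optimum thus lies between
$$(1-\tfrac\varepsilon4)(1-\tfrac\varepsilon{10})e^{-\varepsilon/20}\ge1-\varepsilon\quad\text{and}\quad(1-\tfrac\varepsilon4)(1+\tfrac\varepsilon{10})e^{\varepsilon/20}\le1 .\qquad\square$$

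## 7 Conclusion

Up to polylogarithmic factors, the best possible table of a one-pass algorithm for RKP with $\kappa\ge2$ has $\kappa\beta$ bits in the exact case and $\min\{\kappa^{3/8}\varepsilon^{-1/2},\varepsilon^{-4/5}\}$ bits in the approximate case. In particular, the factor $n/\varepsilon$ in the table of Bökler et al. (2022) is avoidable. The optimal dependence on the accuracy grows from $\varepsilon^{-1/2}$ for constant $\kappa$ to $\varepsilon^{-4/5}$ at $\kappa=\varepsilon^{-4/5}$, and stays there for all larger $\kappa$.

Our bounds concern the memory kept between iterations. They do not restrict algorithms that may sort or reread the input. Algorithm 2 reports a value rather than a solution, because its table contains duplicated rectangles. We leave open the optimal table size for approximating CBKP and for products of three or more sums.
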